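# An $\Omega(k^{3/2}\sqrt{T\log n})$ lower bound for online combinatorial optimization with linear minimization oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies online combinatorial optimization, where actions are $k$-subsets of $n$ items, item losses lie in $[0,1]$, and the action set is accessed through a linear minimization oracle. With projections, the minimax regret over $T$ rounds is of order $k\sqrt{T\log(n/k)}$. With one oracle call per round, Follow-the-Perturbed-Leader (FTPL) guarantees $O(k^{3/2}\sqrt{T\log n})$. Neu and Bartók (2013) left open whether the factor $\sqrt k$ can be removed.

We show that no use of the oracle removes it in high dimension. When $k$ is at most a small power of $n$, every randomized learner making $m$ calls per round, with $mT\le n^{1-\delta}$, has regret $\Omega(\min\{kT,\,k^{3/2}\sqrt{T\log n}\})$. Thus FTPL is optimal up to a constant factor, and polynomially many additional calls do not improve its rate. With $nT/k$ calls per round, the rate of projection-based methods is recovered. A gap of $(k/\log n)^{1/4}$ persists on action sets whose oracle runs in polynomial time.

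## 1 Introduction

We consider online combinatorial optimization over a family $\mathcal S$ of $k$-element subsets of $[n]=\{1,\dots,n\}$, called *actions* and identified with their indicator vectors. Paths, matchings and spanning trees are the standard examples. In each of $T$ rounds the learner picks a point $x_t\in K=\operatorname{conv}\mathcal S$, for instance an action. It then observes $g_t\in[0,1]^n$ and pays $\langle g_t,x_t\rangle$. Its regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\langle g_t,x_t\rangle-\min_{u\in\mathcal S}\sum_{t=1}^T\langle g_t,u\rangle .
$$

Component Hedge (Koolen et al., 2010) attains the minimax rate $k\sqrt{T\log(n/k)}$, but computes an entropic projection onto $K$ in every round. FTPL (Hannan, 1957; Kalai and Vempala, 2005) needs only one call per round to a linear minimization oracle (LMO), that is, to a solver for the offline problem. Its guarantee is $O(k^{3/2}\sqrt{T\log n})$ (Neu and Bartók, 2013). It therefore needs about $k$ times as many rounds to guarantee the same average regret.

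The question of this paper is whether the factor $\sqrt k$ is a weakness of FTPL or of the oracle. Neu and Bartók (2013, Section 5) ask whether a more intricate perturbation can remove it. A general learner has many further options: it can adapt its queries to the losses, store past answers, mix them by Frank–Wolfe steps, or make many calls per round. We prove that none of these helps while the total number of calls is polynomially smaller than $n$.

### 1.1 Related work

For Euclidean bodies in high dimension, Weibel et al. (2026) show that the minimax regret with $m\le T$ calls per round scales as $T^{3/4}m^{-1/4}$. In particular, Online Frank–Wolfe (Hazan and Kale, 2012) is optimal there. Sinha (2026) treats deterministic learners, and Aggarwal (2026) treats convex losses through a construction in phases. These results do not settle the combinatorial case, where FTPL already has $\sqrt T$ regret with a logarithmic dependence on $n$. Indeed, Weibel et al. observe that FTPL beats their polytope instance. They exclude it by a random rotation and an added Euclidean ball, and neither device is available for sets of items.

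The combinatorial lower bounds above the minimax rate that we know of concern particular algorithms. Audibert et al. (2014) show that exponential weights over actions loses a factor $\sqrt k$ when $k$ is of order $n$. Cohen and Hazan (2015) give a lower bound for FTPL with log-concave perturbations. Hazan and Koren (2016) bound all learners, but in an experts model whose oracle does not accept arbitrary linear objectives over items.

Our construction takes three ideas from Weibel et al. (2026): a chain whose early elements win every query, a decoy that absorbs queries aimed at hidden directions, and the comparison with a clean oracle. Their proof builds in turn on Nemirovski and Yudin (1983), Woodworth and Srebro (2016) and Carmon et al. (2020). The tight bound also uses the fact that the best word of a large random code has an almost deterministic cost. This is familiar from rate–distortion theory (Shannon, 1959) and the random energy model (Derrida, 1981). Trading the number of codewords against a bonus recalls the Poisson functional representation (Li and El Gamal, 2018). The coding estimates we need are proved below.

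### 1.2 Setting

**Instance, oracle and learner.** An instance consists of a nonempty action set $\mathcal S$ and losses $g_1,\dots,g_T\in[0,1]^n$, all fixed before the game. For $d\in\mathbb R^n$ and $C\subseteq[n]$ we write $d(C)=\sum_{i\in C}d_i$. For a family $\mathcal A$ we write $\operatorname{val}(d,\mathcal A)=\min_{v\in\mathcal A}d(v)$, with $\min\emptyset=+\infty$. On query $d$, the oracle returns an action attaining $\operatorname{val}(d,\mathcal S)$. Ties are broken lexicographically, by minimizing $\sum_{i\in v}2^i$.

The learner knows $n$, $k$ and $T$, but is not given $\mathcal S$. In each round it makes at most $m\ge1$ adaptive queries, plays $x_t\in K$, and observes all of $g_t$. It may randomize, and its memory and computation are unlimited. We denote by $R_m(n,k,T)$ the minimax expected regret in this model. Logarithms are natural.

**Generic queries.** A query is *generic* if all $k$-subsets of $[n]$ have different values. Adding a small positive multiple of $(2^i)_{i\le n}$ makes any query generic without changing the answer, whatever $\mathcal S$ is. We therefore assume that all queries are generic.

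**Assumption 1.1 (Large scale).** For some $\delta\in(0,1)$, we have $k_0\le k\le n^{\delta/25}$ and $mT\le n^{1-\delta}$, where $k_0$ is a sufficiently large constant depending only on $\delta$.

### 1.3 Contributions

**Lower bound with a polynomial-time oracle (Section 2).** We first build action sets that are unions of polynomially many Hamming balls, so that the oracle amounts to sorting. On them, every learner has regret $\Omega(\min\{kT,\ k^{5/4}(\log n)^{1/4}\sqrt T\})$.

**Tight lower bound (Section 3).** Our main result replaces the balls by random codes. Together with the guarantee of FTPL, it shows that under Assumption 1.1
$$
R_m(n,k,T)=\Theta\big(\min\{kT,\ k^{3/2}\sqrt{T\log n}\}\big),
$$
with constants depending only on $\delta$. In contrast with the Euclidean case, the rate does not depend on $m$.

**Upper bound with many calls (Section 4).** A standard Frank–Wolfe argument gives regret $O(k\sqrt{T\log n})$ once $m\ge nT/k$. Hence, when $k\to\infty$ and $k\log n\le T\le n^{o(1)}$, the number of calls needed for the minimax rate is $n^{1+o(1)}$.

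## 2 Lower bound with a polynomial-time oracle

A *Hamming ball* is a family $\{v:|v|=k,\ |v\cap W|\ge s\}$ with $|W|=k$. To minimize over it, take the $s$ cheapest items of $W$ and then the $k-s$ cheapest remaining items. Throughout, $c>0$ denotes an absolute constant.

**Theorem 2.1.** *Suppose that Assumption 1.1 holds and that $k\ge k_0\log n$. There is a distribution over instances, with $\mathcal S$ a union of at most $n^3$ Hamming balls, on which every learner satisfies*
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ c\,\delta\,\min\{kT,\ k^{5/4}(\log n)^{1/4}\sqrt T\}.
$$

This section gives the construction and the main lemmas. Complete proofs are in Appendix A.

### 2.1 Design of the hard instance

The action set is a chain of $J$ random layers followed by a comparator. Time is divided into $J$ stages, and layer $j$ becomes slightly costly in stage $j$. Earlier layers have more freedom in choosing their items, which makes the oracle prefer them.

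**Parameters.** Put $b=\lfloor n^{\delta/25}\rfloor$, $a=b^7$ and $\rho=1/(8k)$. We discard fewer than $a$ items, which get loss $0$ and belong to no action, so that $M=n/a$ is an integer. This at most halves $n$. For the new value of $n$ we have
$$
k\le b,\qquad b^{24}\,mT\le n,\qquad \log n\le\tfrac{26}{\delta}\log b\le b. \tag{1}
$$
An integer *gap* $1\le\gamma\le k/3$ determines
$$
J=\lfloor k/(3\gamma)\rfloor,\qquad s_j=\lceil k/2\rceil+(j-1)\gamma\quad(1\le j\le J+1),
$$
so that $s_{J+1}\le k$.

**Layers.** The layers $j=1,\dots,J$ are independent. Each has three ingredients.

- *Blocks.* A uniformly random ordered partition of $[n]$ into $M$ blocks of size $a$.
- *Marks.* Each block is marked independently with probability $\rho$. The union of the marked blocks is $A_j$.
- *Tuples.* A *shape* $(B,B',r,r')$ consists of two blocks, possibly equal, and two integers $r,r'\ge0$. Its *length* is $r+r'$. A tuple of this shape is a uniform element of $B^r\times (B')^{r'}$. Each shape receives a prescribed number of tuples. Given the partition, they are independent of each other and of the marks.

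A tuple is *active* if its entries are distinct and both of its blocks are marked. A tuple with distinct entries is identified with its set of entries. By symmetry, this set is a uniformly random subset of $[n]$ of its size, when we average over the partition.

**Actions.** In this section $\gamma=9w$ with $w=\lceil\sqrt{k\log n}\rceil$. Each shape of length $k$ receives $n$ tuples, the other shapes receive none, and
$$
\mathcal S_j=\{v:\ |v|=k,\ |v\cap W|\ge s_j\text{ for some active tuple }W\text{ of layer }j\}.
$$
The comparator $u^\star$ is an independent uniform $k$-subset of $[n]$. We set $\mathcal S_{J+1}=\{u^\star\}$, $A_{J+1}=u^\star$ and $\mathcal S=\bigcup_{j\le J+1}\mathcal S_j$. Symbols such as $\mathcal S_{>j}$ and $A_{\le j}$ denote the corresponding unions. By construction,
$$
\text{every action of }\mathcal S_j\text{ has at least }k/2\text{ items in }A_j. \tag{2}
$$

**Losses.** Let $\ell=\lceil T/J\rceil$. Round $t$ belongs to stage $\lceil t/\ell\rceil$. Put
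$$
\varepsilon=\min\Big\{\frac14,\ \frac{\log b}{6\sqrt{\ell\log n}}\Big\}.
$$
In each round of stage $j$, every block of layer $j$ tosses a fresh $\{0,1\}$-valued coin. Its mean is $\frac12+\varepsilon$ if the block is marked and $\frac12$ otherwise. Items of $A_{<j}$ have loss $\frac12+\varepsilon$. Every other item has the coin of its block as its loss. Hence, in stage $j$,
$$
\mathbb E[g_{t,i}\mid\text{layers},u^\star]=\tfrac12+\varepsilon\,\mathbf 1\{i\in A_{\le j}\}. \tag{3}
$$
Since a whole block shares one coin, a stage is too short to tell which blocks are marked.

### 2.2 Every round costs $\varepsilon k/4$

The next property says that the current layer beats all later ones on any fixed query, with enough probability to spare for adaptive queries.

**Definition 2.2 (Screening).** The construction is *screening* if, for every $j\le J$ and generic $d$, there is a nonrandom threshold $V_j(d)$ such that:

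- **(S1)** $\mathbb P[\operatorname{val}(d,\mathcal S_{>j})<V_j(d)]\le n^{-2}$.
- **(S2)** For every fixed partition of layer $j$, if its blocks are marked independently with arbitrary probabilities at least $\rho/b$, then $\mathbb P[\operatorname{val}(d,\mathcal S_j)>V_j(d)]\le2e^{-n/b^{12}}$.

**Proposition 2.3.** *Take any gap $\gamma$, any numbers of tuples, and any rule that builds $\mathcal S_j$ from layer $j$ and satisfies (2). If the construction is screening, then every learner has*
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ \frac{\varepsilon kT}4\ \ge\ \frac{\delta}{900}\,k\,\min\{T,\sqrt{JT\log n}\}.
$$

*Proof sketch. (See Appendix A.1.)* After observing the losses, the learner still assigns probability at least $\rho/b$ to each mark. Property (S2) survives a union bound over all possible lists of oracle answers. With (S1), this shows that the oracle reveals nothing beyond layer $j$ during stage $j$. By (2), the learner must then put a constant fraction of its mass on $A_{\le j}$, which the comparator mostly avoids.

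It remains to make $J$ large, that is, to screen with a small gap.

### 2.3 Two blocks suffice

Tuples of later layers are spread over all blocks of the current partition, while a current tuple lies in only two. A query that treats the blocks differently could favor the spread tuples. The next lemma prevents this whenever the effect of a block is summarized by two numbers.

**Lemma 2.4 (Two blocks).** *Fix a partition and mark its blocks independently with probabilities at least $\rho/b$. Let $\pi$ be a distribution on blocks with $\pi(B)\le b/M$. Let $p_B\in[0,\infty)^2$ and $\bar p=\sum_B\pi(B)p_B$. With probability at least $1-e^{-n/b^{12}}$, there are marked blocks $B,B'$ and $\alpha\in[0,1]$ such that*
$$
\pi(B),\pi(B')\ge\frac1{4kM},\qquad \alpha p_B+(1-\alpha)p_{B'}\le\Big(1+\frac1k\Big)\bar p\quad\text{coordinatewise}.
$$
*If $B=B'$, we may take $\alpha=1$.*

**Lemma 2.5.** *The construction of Section 2.1, with $\gamma=9w$, is screening.*

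*Proof sketch. (See Appendix A.4.)* The value of a ball is governed by how many cheap items its center has and by their total cost. Lemma 2.4 matches both quantities in expectation. Their fluctuations are worth $O(w)$ items, and the current layer has $9w$ more freely chosen items than any later one.

Here $J$ is of order $\sqrt{k/\log n}$, and Theorem 2.1 follows.

### 2.4 Remarks

**Ties.** The oracle's tie rule does not know the order of the layers. Earlier layers win on value alone.

**The decoy.** The freely chosen items play the role of the Euclidean ball of Weibel et al. (2026). A query that makes a few items very cheap has them picked up by the free slots of an early layer, so it does not lead to a later one.

## 3 Tight lower bound

To reach $k^{3/2}$ we need $J$ of order $k$, hence a constant gap. Fluctuations of order $\sqrt k$ are then too large. The value of a layer must be predictable to within a constant number of items, for every query.

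**Theorem 3.1 (Tight lower bound).** *Under Assumption 1.1, there is a distribution over instances on which every learner satisfies*
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ c\,\delta^{3/2}\min\{kT,\ k^{3/2}\sqrt{T\log n}\}.
$$
*In particular, for each learner this bound holds on some fixed instance.*

The complete proof is in Appendix B.

### 3.1 The coded instance

We keep the blocks, marks, comparator and losses of Section 2.1. The gap is now
$$
\gamma=\lceil6\log n/\log b\rceil\le157/\delta .
$$
In layer $j$, each shape of length $s\in\{s_j,\dots,k\}$ receives $b^{\,s-s_j}$ tuples, and the other shapes receive none. The actions are
$$
\mathcal S_j=\{v:\ |v|=k,\ v\text{ contains an active tuple of layer }j\}.
$$
Property (2) still holds. Within a layer, giving up one free item multiplies the number of tuples by $b$. From one layer to the next, the number of tuples of a given shape drops by a factor $b^\gamma\ge n^6$.

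**Lemma 3.2.** *The coded instance is screening.*

Since $J\ge\delta k/1000$, Theorem 3.1 follows from Lemma 3.2 and Proposition 2.3.

### 3.2 Proof outline

The factor $n^6$ lets us compare probabilities instead of values. We may lose a polynomial factor in a probability, as long as we lose nothing in the value attained.

**Step 1. One potential controls all later layers.** Let $c_s(V)$ be the Chernoff bound for a uniform tuple of length $s$, completed by the cheapest items, to reach value $V$. Let $\Pi(V)=\max_sb^sc_s(V)$. The later layers reach $V$ with probability at most $n^2b^{-s_{j+1}}\Pi(V)$. We place the threshold where $\Pi$ crosses $n^2b^{s_j}$.

**Step 2. Free items keep the optimal tilt spread out.** Next to the maximizing length, the exponential tilt in the Chernoff bound has density at most $b$. Otherwise, trading a tuple entry for a free item would increase the potential. So the tilt charges many blocks, and Lemma 2.4 applies.

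**Step 3. Two marked blocks attain the Chernoff bound.** We summarize a block by its mean cost and its relative entropy under the tilt. Two marked blocks match both numbers. A reverse Chernoff inequality (Lemma B.1) then shows that the current layer has, in expectation, at least $n$ tuples that reach the threshold.

## 4 Upper bounds with $m$ calls per round

We use the following result as stated.

**Theorem 4.1 (Neu and Bartók, 2013, Theorem 3).** *FTPL with suitably scaled independent exponential perturbations makes one call per round and has $\mathbb E[\mathrm{Reg}_T]\le2k^{3/2}\sqrt{T(1+\log n)}$ on every instance.*

Some bound on the number of calls is necessary in Theorem 3.1. To see this, let
$$
\Phi(x)=\sum_{i=1}^n\Big(x_i+\frac kn\Big)\log\Big(x_i+\frac kn\Big),\qquad F_t(x)=\eta\sum_{t'<t}\langle g_{t'},x\rangle+\Phi(x).
$$
In round $t$, the learner obtains a starting action with one call, runs $m-1$ Frank–Wolfe steps on $F_t$, and plays the result.

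**Proposition 4.2.** *For $k<n$, $m\ge2$ and $\eta=\sqrt{\log(n/k)/T}$, this learner has*
$$
\mathrm{Reg}_T\le4k\sqrt{T\log(n/k)}+4T\sqrt{kn/m}.
$$

The proof, in Appendix C, uses only standard arguments. Together with the trivial bound $\mathrm{Reg}_T\le kT$, these results give the two regimes announced in Section 1.3.

**Corollary 4.3.** *Under Assumption 1.1,*
$$
c\,\delta^{3/2}\ \le\ \frac{R_m(n,k,T)}{\min\{kT,\ k^{3/2}\sqrt{T\log n}\}}\ \le\ 3 .
$$
*If instead $m\ge nT/k$, with $k<n$ and $n\ge3$, then $R_m(n,k,T)\le8k\sqrt{T\log n}$.*

## 5 Conclusion

In large-scale online combinatorial optimization, access through an offline solver costs a factor of order $\sqrt k$ in the regret. One perturbed call per round is as good as any strategy with up to $n^{1-\delta}/T$ calls per round, while $nT/k$ calls per round remove the factor.

The bounds are worst-case over action sets. They do not concern particular families such as paths or matchings, nor horizons beyond $n^{1-\delta}$. The coded instance has exponentially many tuples in $k$, and we do not know whether action sets with a polynomial-time oracle can force an exponent above $5/4$.

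## Appendix A. Proofs for Section 2

We use (1) and the fact that $k$ is large without further comment. We also use Hoeffding's inequality (Hoeffding, 1963): a sum of at most $N$ variables, each in an interval of length $\tau$, exceeds its mean by more than $x\tau$ with probability at most $e^{-2x^2/N}$. This holds both for independent variables and for sampling without replacement.

### A.1 Proof of Proposition 2.3

The instance distribution has finite support and is independent of the learner's randomness. By conditioning on that randomness, we may assume that the learner is deterministic. We may also assume that it makes exactly $m$ calls per round. We extend its rules to all conceivable lists of answers and losses, in such a way that it always plays a point of $[0,1]^n$ with coordinate sum $k$.

*Step 1: The clean run.* During stage $j$, the *clean oracle* minimizes over $\mathcal S_{\le j}$, and returns $\{1,\dots,k\}$ if this family is empty. The *clean run* is the run of the learner against this oracle, with the same losses. Up to the end of stage $j$, it is a function of layers $1,\dots,j$ and their coins. It is therefore independent of the later layers and of $u^\star$.

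Let $d$ be a clean query of stage $j$. If
$$
\operatorname{val}(d,\mathcal S_j)\ \le\ V_j(d)\ \le\ \operatorname{val}(d,\mathcal S_{>j}), \tag{4}
$$
then the unique minimizer over $\mathcal S$ lies in $\mathcal S_{\le j}$, and both oracles give the same answer. If (4) holds for all clean queries, the clean and true runs coincide by induction.

By independence and (S1), the right inequality in (4) fails for some clean query with probability at most $mT/n^2\le1/n$. The next two steps treat the left inequality.

*Step 2: The losses do not reveal the marks.* Fix a round $t$ of stage $j$. Let $\mathcal F_t$ be generated by layers $1,\dots,j-1$, the partition of layer $j$, and all coins before round $t$. For a block $B$ of layer $j$, write its coins before round $t$ as signs $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$, with $1$ standing for loss $1$. Their likelihood ratio, marked against unmarked, is
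$$
\Lambda_B=\prod_h(1+2\varepsilon\sigma_h).
$$
The joint law of marks and coins factorizes over blocks. So, given $\mathcal F_t$, the marks of layer $j$ are independent, and $B$ is marked with probability $\rho\Lambda_B/(\rho\Lambda_B+1-\rho)$. The tuples of layer $j$ keep their law given the partition, and remain independent of the marks.

Given the mark of $B$, there are at most $\ell$ signs, independent and with nonnegative mean. Hence $\sum_h\sigma_h\ge-\sqrt{6\ell\log n}$ except with probability $n^{-3}$. In that case, since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$
\log\Lambda_B\ \ge\ -2\varepsilon\sqrt{6\ell\log n}-4\varepsilon^2\ell\ \ge\ -\Big(\frac{\sqrt6}3+\frac19\Big)\log b\ \ge\ -\log b .
$$
Thus, on an event $E_t\in\mathcal F_t$ of probability at least $1-n^{-2}$, every block has conditional marking probability at least $\rho/b$.

*Step 3: A union bound over the answers.* Condition on $\mathcal F_t$ and suppose that $E_t$ holds. The past losses are now fixed, so each query of round $t$ is determined by the list of earlier answers. There are at most $n^{kmT}\le e^{n/b^{22}}$ such lists. Each list gives a fixed query, to which (S2) applies. The conditional probability that the left inequality in (4) fails for one of these queries is at most
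$$
2\exp\big(n/b^{22}-n/b^{12}\big)\le2e^{-\sqrt n/2}\le n^{-2}.
$$
Summing over rounds, the left inequality fails for some clean query with probability at most $2T/n^2\le2/n$. So the two runs coincide with probability at least $1-3/n$.

*Step 4: The regret of one round.* Let $t$ be in stage $j$. Let $x_t$ and $\tilde x_t$ be the true and clean plays. Given the layers and $u^\star$, the loss $g_t$ is independent of $x_t$. Both $x_t$ and $u^\star$ have coordinate sum $k$, so (3) gives
$$
\mathbb E\langle g_t,x_t-u^\star\rangle=\varepsilon\,\mathbb E\big[x_t(A_{\le j})-|u^\star\cap A_{\le j}|\big].
$$
Since $x_t\in K$, property (2) implies $x_t(A_{\le j})\ge k/2-x_t(A_{>j})$. Each item lies in $A_{>j}$ with probability at most $(J-j)\rho+k/n$, and $\tilde x_t$ is independent of $A_{>j}$. Therefore
$$
\mathbb E\,x_t(A_{>j})\le\mathbb E\,\tilde x_t(A_{>j})+\frac{3k}n\le k\Big((J-j)\rho+\frac{k+3}n\Big).
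$$
Also $\mathbb E|u^\star\cap A_{\le j}|\le kj\rho$, and $J\rho\le1/24$. Hence
$$
\mathbb E\langle g_t,x_t-u^\star\rangle\ \ge\ \varepsilon k\Big(\frac12-J\rho-\frac{k+3}n\Big)\ \ge\ \frac{\varepsilon k}4 .
$$

*Step 5: The rate.* Summing over $t$ gives $\mathbb E[\mathrm{Reg}_T]\ge\varepsilon kT/4$. By (1), $\varepsilon\ge\min\{\frac14,\frac\delta{156}\sqrt{\log n/\ell}\}$. If $T\le J$ then $\ell=1$, and otherwise $\ell\le2T/J$. In both cases $\varepsilon\ge\frac\delta{221}\min\{1,\sqrt{J\log n/T}\}$, which gives the second bound. ∎

### A.2 Proof of Lemma 2.4

Call a block *heavy* if $\pi(B)\ge1/(4kM)$. The other blocks have total mass at most $1/(4k)$.

*Step 1: Each direction has many good blocks.* For $\lambda=(\lambda_1,1-\lambda_1)$ with $\lambda_1\in[0,1]$, let $\mathcal H_\lambda$ be the set of heavy blocks with
$$
\langle\lambda,p_B\rangle\le(1+1/k)\langle\lambda,\bar p\rangle .
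$$
Markov's inequality gives $\pi(\mathcal H_\lambda)\ge\frac1{k+1}-\frac1{4k}\ge\frac1{2k}$. Hence $|\mathcal H_\lambda|\ge M/(2kb)$.

*Step 2: Each of these sets contains a mark.* For each block, the defining inequality is affine in $\lambda_1$. So there are at most $2M+1$ distinct sets $\mathcal H_\lambda$. The probability that one of them has no marked block is at most
$$
(2M+1)\exp\Big(-\frac\rho b\cdot\frac M{2kb}\Big)\le n\exp\Big(-\frac n{16b^{11}}\Big)\le e^{-n/b^{12}}.
$$

*Step 3: Separation.* Suppose that every $\mathcal H_\lambda$ contains a marked block. Let $P$ be the convex hull of the points $p_B$ over marked heavy blocks. Then $P$ meets the quadrant $\{p\in\mathbb R^2:p\le(1+1/k)\bar p\}$. Otherwise, strict separation would give a nonnegative direction $\lambda$ for which $\mathcal H_\lambda$ has no marked block.

Take a point of the intersection and move it in direction $(-1,-1)$ as far as possible within $P$. It stays in the quadrant and ends on the boundary of the planar polytope $P$. It thus lies on a segment between two of the generating points, possibly equal. ∎

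### A.3 Completing a set to an action

This subsection is used for both instances. Fix a generic $d$. Adding a constant to all coordinates shifts the values of all actions equally, so we assume that the $k$-th smallest coordinate is $0$. Let $H$ be the set of the $k$ cheapest items, and put
$$
X_i=\max\{d_i,0\},\qquad D_s=\text{the sum of the }k-s\text{ smallest coordinates of }d .
$$
Then $X$ vanishes on $H$, and $D_0\le D_1\le\dots\le D_k=0$.

**Lemma A.1.** *Let $C\subseteq[n]$ with $|C|\le k$.*

*(a) Some $k$-set containing $C$ has value at most $X(C)+D_{|C|}$.*

*(b) Every $k$-set containing $C$ has value at least $X(C)+D_{|C\setminus H|}$.*

*Proof.* (a) Add to $C$ the $k-|C|$ cheapest items outside $C$. They lie in $H$, so the positive coordinates of the resulting set sum to $X(C)$. The set contains the $k-|C|$ cheapest items of $[n]$, so its nonpositive coordinates sum to at most $D_{|C|}$.

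(b) The items of $C\setminus H$ contribute $X(C)$. The other $k-|C\setminus H|$ items contribute at least $D_{|C\setminus H|}$. ∎

### A.4 Proof of Lemma 2.5

*Step 1: The threshold.* Let $L$ consist of the $\lceil n(s_j+3w)/k\rceil$ cheapest items. Put
$$
q=|L|/n,\qquad\tau=\max_{i\in L}X_i,\qquad\mu=X(L)/n,\qquad V_j(d)=k\mu+3w\tau+D_{s_j}.
$$
Then $s_j+3w\le kq\le s_j+3w+1$, and $X_i\ge\tau$ outside $L$.

*Step 2: Property (S1).* Let $W$ be a uniform $k$-subset of $[n]$. The sum $\sum_{i\in W}(\tau-X_i)_+$ has mean $k(q\tau-\mu)$, and $|W\cap H|$ has mean $k^2/n\le1$. By Hoeffding's inequality, except with probability $2n^{-8}$,
$$
\sum_{i\in W}(\tau-X_i)_+\le k(q\tau-\mu)+2w\tau,\qquad|W\cap H|\le3w .
$$
On this event, every $C\subseteq W$ of size $s_{j+1}=s_j+9w$ satisfies $|C\setminus H|\ge s_j$ and
$$
X(C)\ \ge\ s_{j+1}\tau-\sum_{i\in W}(\tau-X_i)_+\ \ge\ k\mu+(4w-1)\tau\ \ge\ k\mu+3w\tau .
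$$
By Lemma A.1(b), every $k$-set sharing at least $s_{j+1}$ items with $W$ then has value at least $V_j(d)$.

Counting $u^\star$, there are at most $JM^2(k+1)n+1\le n^3$ tuples. Each is a uniform $k$-set when conditioned to have distinct entries. A union bound gives (S1).

*Step 3: Property (S2).* Apply Lemma 2.4 with $\pi$ uniform, and with $p_B$ the average over $i\in B$ of
$$
\big(X_i\mathbf 1\{i\in L\},\ \mathbf 1\{i\notin L\}\big).
$$
Here $\bar p=(\mu,1-q)$. Condition on marks for which the lemma provides $B,B',\alpha$. With $r=\lfloor\alpha k\rfloor$ and $r'=k-r$,
$$
rp_B+r'p_{B'}\le(k+1)\bar p+p_{B'}\le\big(k\mu+2\tau,\ k(1-q)+2\big).
$$
A tuple $W$ of shape $(B,B',r,r')$ has a repeated entry with probability at most $k^2/a$. By Hoeffding's inequality, with probability at least $1-k^2/a-2n^{-2}\ge\frac12$, it is active and satisfies
$$
X(W\cap L)\le k\mu+(w+2)\tau\le k\mu+3w\tau,\qquad|W\cap L|\ge kq-w-2\ge s_j .
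$$
Lemma A.1(a), applied to $s_j$ items of $W\cap L$, then gives an action of $\mathcal S_j$ with value at most $V_j(d)$. All $n$ tuples of this shape fail with probability at most $2^{-n}\le e^{-n/b^{12}}$. Adding the failure probability of Lemma 2.4 proves (S2). ∎

### A.5 Proof of Theorem 2.1

The count in Step 2 above shows that $\mathcal S$ is a union of at most $n^3$ Hamming balls, with $\{u^\star\}$ a ball of radius zero. Since $k\ge k_0\log n$, we have $\gamma\le k/3$ and
$$
J=\lfloor k/(27w)\rfloor\ge\tfrac1{108}\sqrt{k/\log n}.
$$
Lemma 2.5 and Proposition 2.3 give the bound. Restoring the discarded items changes $\log n$ by a factor of at most $2$. ∎

## Appendix B. Proof of Theorem 3.1

We work with the coded instance of Section 3.1 and the notation $H$, $X$, $D_s$ of Appendix A.3.

### B.1 A reverse Chernoff inequality

Fix $\theta\ge0$. For a block $B$, define
$$
z_B=\frac1a\sum_{i\in B}e^{-\theta X_i},\qquad\nu_B(i)=\frac{e^{-\theta X_i}}{az_B},\qquad\mu_B=\mathbb E_{\nu_B}X,\qquad\kappa_B=-\theta\mu_B-\log z_B .
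$$
The number $\kappa_B\ge0$ is the relative entropy of $\nu_B$ with respect to the uniform law on $B$. The next lemma gives up one sample and a polynomial factor, but has no slack in the threshold.

**Lemma B.1.** *Suppose that $z_B\ge1/(4kb)$, and let $0\le r\le k$. With probability at least $k^{-8}e^{-r\kappa_B}$, a sequence of $(r-1)_+$ independent uniform items of $B$ has distinct entries and $X$-sum at most $r\mu_B$.*

*Proof.* The claim is trivial for $r\le1$, so let $r\ge2$. Write $S(\omega)$ for the $X$-sum of a sequence $\omega$, and put $\Delta=\log(k^4/z_B)$. Let $E$ be the set of $\omega\in B^{r-1}$ with distinct entries such that
$$
S(\omega)\le r\mu_B,\qquad\theta S(\omega)\ge r\theta\mu_B-\Delta-1. \tag{5}
$$
We first bound the probability of $E$ under $\nu_B^{\otimes(r-1)}$, and then change measure.

*Step 1: Each inequality in (5) holds with probability at least $1/r$.* For the first, this is Markov's inequality, since $S\ge0$ has mean $(r-1)\mu_B$.

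For the second, note that for $x\ge0$,
$$
\nu_B(\theta X>\Delta+x)\le e^{-\Delta-x}/z_B=k^{-4}e^{-x}. \tag{6}
$$
So $Y=\min\{\theta X,\Delta\}$ has $\mathbb EY\ge\theta\mu_B-k^{-4}$. Apply Markov's inequality to the sum of $r-1$ copies of $\Delta-Y\ge0$. With probability at least $1/r$, this sum is at most $r(\Delta-\mathbb EY)$. In that case $\theta S\ge r\,\mathbb EY-\Delta\ge r\theta\mu_B-\Delta-1$.

*Step 2: Interpolation gives both inequalities at once.* Draw $\omega,\omega'$ independently from $\nu_B^{\otimes(r-1)}$. By (6), one of their entries has $\theta X>\Delta$ with probability at most $2/k^3$. Since $\nu_B(i)\le1/(az_B)$, two of their entries coincide with probability at most $2k^2/(az_B)\le8/k^3$. Hence, with probability at least $k^{-2}-10k^{-3}\ge1/(2k^2)$, all of the following hold:

- $\omega$ satisfies the first inequality in (5);
- $\omega'$ satisfies the second;
- the $2(r-1)$ entries are distinct and have $\theta X\le\Delta$.

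On this event, replace the entries of $\omega$ by those of $\omega'$ one at a time. This produces $r$ sequences, from $\omega$ to $\omega'$. Consider the last one with $S\le r\mu_B$. If it is $\omega'$, it lies in $E$. Otherwise its successor has $S>r\mu_B$, and one replacement changes $\theta S$ by at most $\Delta$, so it again lies in $E$.

Each of the $r$ sequences has law $\nu_B^{\otimes(r-1)}$. A union bound therefore gives $\nu_B^{\otimes(r-1)}(E)\ge1/(2k^3)$.

*Step 3: Change of measure.* The uniform law on $B^{r-1}$ has density $z_B^{r-1}e^{\theta S}$ with respect to $\nu_B^{\otimes(r-1)}$. On $E$ this density is at least
$$
z_B^{r-1}e^{r\theta\mu_B-\Delta-1}=\frac{e^{-r\kappa_B}}{e\,k^4}.
$$
So $E$ has uniform probability at least $e^{-r\kappa_B}/(2ek^7)\ge k^{-8}e^{-r\kappa_B}$. ∎

### B.2 The threshold

For $0\le s\le k$ and $V\in\mathbb R$, define
$$
Z(\theta)=\frac1n\sum_{i=1}^ne^{-\theta X_i},\qquad c_s(V)=\inf_{\theta\ge0}e^{\theta(V-D_s)}Z(\theta)^s,\qquad\Pi(V)=\max_{0\le s\le k}b^sc_s(V).
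$$
By the Chernoff bound, $s$ independent uniform items have $X$-sum at most $V-D_s$ with probability at most $c_s(V)$.

Each $c_s$ is nondecreasing, takes values in $[0,1]$, vanishes for $V<D_s$, and equals $1$ for large $V$. Since $b^k\ge b^{s_{j+1}}\ge n^6b^{s_j}$, the threshold
$$
V_j(d)=\inf\{V:\ \Pi(V)\ge n^2b^{s_j}\}
$$
is finite.

### B.3 The later layers: proof of (S1)

Fix $V<V_j(d)$, so that $\Pi(V)<n^2b^{s_j}$. Say that a set *reaches* $V$ if some $k$-set containing it has value at most $V$.

*Step 1: One tuple.* Draw $s\le k$ independent uniform items. They are distinct with probability at least $\frac12$, and conditionally on this they form a uniform $s$-subset.

Suppose that they are distinct and reach $V$, and that exactly $h$ of them lie outside $H$. By Lemma A.1(b), these $h$ items have $X$-sum at most $V-D_h$. For a fixed choice of $h$ positions, the probability that these positions satisfy this inequality and that the others fall in $H$ is at most $c_h(V)(k/n)^{s-h}$.

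We have $\binom sh\le k^{s-h}$ and $k^2/n\le1/b$. So a uniform $s$-subset reaches $V$ with probability at most
$$
2\sum_{h=0}^s\binom sh\Big(\frac kn\Big)^{s-h}c_h(V)\ \le\ 2\sum_{h=0}^sb^{-(s-h)}\,b^{-h}\,\Pi(V)\ \le\ 2(k+1)\,b^{-s}\,\Pi(V).
$$

*Step 2: All tuples.* A shape of length $s$ in a layer after $j$ has at most $b^{s-s_{j+1}}$ tuples. We count $u^\star$ as one more shape, of length $k$, which obeys the same bound. There are at most $JM^2(k+1)^2+1\le(k+1)^3M^2$ such shapes. Hence
$$
\mathbb P[\operatorname{val}(d,\mathcal S_{>j})\le V]\ \le\ 2(k+1)^4M^2\,b^{-s_{j+1}}\,\Pi(V)\ \le\ n^4b^{-\gamma}\ \le\ n^{-2},
$$
where we used $2(k+1)^4\le a^2$. Letting $V$ increase to $V_j(d)$ proves (S1). ∎

### B.4 The current layer: proof of (S2)

Choose $V>V_j(d)$ such that $V\notin\{D_0,\dots,D_k\}$ and no $k$-set has its value in $(V_j(d),V]$. Then $\Pi(V)\ge n^2b^{s_j}$, and it suffices to find an action of $\mathcal S_j$ with value at most $V$. We abbreviate $c_s(V)$ to $c_s$.

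*Step 1: The tilt has bounded density.* Let $s+1$ be a length attaining the maximum in $\Pi(V)$. Then
$$
1\ \ge\ c_{s+1}\ \ge\ n^2b^{\,s_j-s-1}. \tag{7}
$$
In particular $s\ge s_j+4$. Since $c_{s+1}>0$, we have $V\ge D_{s+1}\ge D_s$, so $y:=V-D_s$ is positive. Also $Z\ge k/n$, because $X$ vanishes on $H$. The infimum defining $c_s$ is therefore attained at a finite $\theta\ge0$, which we now fix.

We use the maximality of $s+1$, and then this $\theta$ in the definition of $c_{s+1}$:
$$
c_s/b\ \le\ c_{s+1}\ \le\ e^{\theta(V-D_{s+1})}Z(\theta)^{s+1}\ \le\ c_s\,Z(\theta).
$$
Consequently,
$$
Z(\theta)\ge1/b,\qquad c_s\ge c_{s+1}. \tag{8}
$$

Let $\nu(i)=e^{-\theta X_i}/(nZ(\theta))$, $\mu=\mathbb E_\nu X$ and $\kappa=-\theta\mu-\log Z(\theta)$. The derivative of $\theta y+s\log Z(\theta)$ is $y-s\mu$. Optimality over $\theta\ge0$ gives $y-s\mu\ge0$ and $\theta(y-s\mu)=0$. Hence
$$
s\mu\le y,\qquad c_s=e^{-s\kappa}. \tag{9}
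$$

*Step 2: Two marked blocks.* Use the notation of Appendix B.1 with this $\theta$. Put $\pi(B)=\nu(B)=z_B/(MZ(\theta))$, which is at most $b/M$ by (8). We have
$$
\sum_B\pi(B)\mu_B=\mu,\qquad\sum_B\pi(B)\kappa_B=\kappa-\sum_B\pi(B)\log\big(M\pi(B)\big)\le\kappa,
$$
since the subtracted sum is a relative entropy.

Apply Lemma 2.4 with $p_B=(\mu_B,\kappa_B)$, and condition on marks for which it provides $B,B',\alpha$. By (8), both $z_B$ and $z_{B'}$ are at least $1/(4kb)$. Put
$$
r=\lfloor\alpha(s-1)\rfloor,\qquad r'=\lfloor(1-\alpha)(s-1)\rfloor .
$$
Since $(s-1)(1+1/k)\le s$, the lemma and (9) give
$$
r\mu_B+r'\mu_{B'}\le y,\qquad r\kappa_B+r'\kappa_{B'}\le s\kappa. \tag{10}
$$

*Step 3: One tuple.* Consider the shape $(B,B',(r-1)_+,(r'-1)_+)$. Since $r+r'\ge s-2$, its length $s'$ satisfies $s_j\le s-4\le s'\le s$. The two parts of a tuple of this shape are independent. They share no item, because $r'=0$ when $B=B'$.

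By Lemma B.1, (9) and (10), such a tuple is active and has $X$-sum at most $y$ with probability at least
$$
k^{-16}e^{-s\kappa}=k^{-16}c_s .
$$
In that case, Lemma A.1(a) completes it to an action of $\mathcal S_j$ with value at most $y+D_{s'}\le y+D_s=V$.

*Step 4: All tuples.* This shape has at least $b^{\,s-4-s_j}$ independent tuples. By (7) and (8), the expected number of successful ones is at least
$$
b^{\,s-4-s_j}\cdot k^{-16}\cdot n^2b^{\,s_j-s-1}\ \ge\ n^2/b^{21}\ \ge\ n .
$$
So all of them fail with probability at most $e^{-n}$. Adding the failure probability of Lemma 2.4 proves (S2). ∎

### B.5 Conclusion of the proof

Appendices B.3 and B.4 prove Lemma 3.2. By (1) we have $\gamma\le157/\delta$. So for $k\ge k_0$ we have $\gamma\le k/3$ and $J\ge\delta k/1000$. Proposition 2.3 gives
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ \frac\delta{900}\,k\,\min\Big\{T,\sqrt{\frac{\delta kT\log n}{1000}}\Big\}.
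$$
Restoring the discarded items changes $\log n$ by a factor of at most $2$. Finally, the left side is an average over instances, so for each learner some fixed instance attains the bound. This proves Theorem 3.1. ∎

## Appendix C. Proof of Proposition 4.2

*Step 1: The regularizer.* For $x\in K$, the numbers $x_i+k/n$ lie in $[k/n,2]$ and sum to $2k$. The Hessian of $\Phi$ is diagonal, with their reciprocals as entries. So $\Phi$ is $(n/k)$-smooth in the Euclidean norm. By Cauchy–Schwarz, it is $1/(2k)$-strongly convex in the $\ell_1$ norm. Moreover, $2k\log(2k/n)\le\Phi\le2k\log2$ on $K$, so its range is at most $2k\log(n/k)$.

*Step 2: The exact minimizers.* Let $y_t$ minimize $F_t$ over $K$. Adding the optimality conditions of $y_t$ and $y_{t+1}$ gives
$$
\tfrac1{2k}\|y_t-y_{t+1}\|_1^2\le\eta\langle g_t,y_t-y_{t+1}\rangle ,
$$
and hence $\|y_t-y_{t+1}\|_1\le2k\eta$.

Next, $\eta\langle g_t,y_{t+1}\rangle\le F_{t+1}(y_{t+1})-F_t(y_t)$. Summing over $t$ and using $F_{T+1}(y_{T+1})\le F_{T+1}(u)$, we get for every $u\in K$
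$$
\sum_t\langle g_t,y_t-u\rangle\ \le\ \frac{2k\log(n/k)}\eta+2k\eta T\ =\ 4k\sqrt{T\log(n/k)} .
$$

*Step 3: The Frank–Wolfe error.* For a $\beta$-smooth convex function on a set of diameter $D$, the error after $N\ge1$ Frank–Wolfe steps with the standard step sizes is at most $2\beta D^2/(N+2)$ (Jaggi, 2013, Theorem 1). Here $\beta=n/k$, $D^2\le2k$ and $N=m-1$, so $F_t(x_t)-F_t(y_t)\le4n/m$.

Strong convexity then gives $\|x_t-y_t\|_1\le4\sqrt{kn/m}$. Since $\|g_t\|_\infty\le1$, playing $x_t$ instead of $y_t$ costs at most $4T\sqrt{kn/m}$ in total. Adding this to Step 2 proves the proposition. ∎
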